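# Adaptive Smoothing in Newsvendor Problems with Demand Shocks: A Four-Sevenths Law and the Cost of a One-Period Lag

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Trigg–Leach rule lets a forecast's recent errors set its own smoothing constant. It is a standard response to demand shocks, but whether it improves on fixed smoothing has been argued mainly by experiment. We determine the exact order of its newsvendor regret. We assume that demand is bounded and uncensored, that the noise is independent and identically distributed with a regular density, and that the safety stock is known. When the mean jumps every $n$ periods, the optimally tuned rule has long-run regret of order $n^{-4/7}$ per period. No moving window or fixed smoothing constant achieves a better order than $n^{-1/2}$. A textbook version of the rule applies the smoothing constant one period late. We prove that this lag removes the improvement: the best order is again $n^{-1/2}$. Both results follow from matching upper and lower bounds that hold for every value of the tuning parameter. We also show that the weighted majority algorithm of O'Neil, Zhao, Sun, and Wei can be tuned to achieve $O((\ln n/n)^{2/3})$, and so asymptotically outperforms all of these rules.

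***Subject Areas: Adaptive Exponential Smoothing, Demand Forecasting, Demand Shocks, Newsvendor Problem, and Regret Analysis.***

## INTRODUCTION AND MOTIVATION

A newsvendor who forecasts from past demands must decide how much history to trust. A long memory averages out noise, but it keeps orders wrong for a long time after a demand shock. A short memory recovers quickly, but it passes noise into every order.

Trigg and Leach (1967) proposed to let the forecast errors make this decision. Their *tracking signal* is the smoothed error divided by the smoothed absolute error. Its magnitude serves as the smoothing constant, so a run of errors with the same sign shortens the memory. One parameter remains: the rate $\gamma$ at which the errors are smoothed.

O'Neil, Zhao, Sun, and Wei (2016) test their algorithm WMNS–DSE against critical fractile orders based on moving windows and on the Trigg–Leach rule. They tune both benchmarks numerically, with and without shocks. Their Figures 1 and 2 trace regret against the window length and against $\gamma$. The first curve reflects a familiar trade-off between bias and variance. The second comes from a nonlinear feedback loop. What law does it follow, and is its minimum of a lower order than that of the first?

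In this article, we answer this question for shocks to the mean, with bounded noise and a known safety stock. For small $\gamma$, the Trigg–Leach rule pays order $\gamma^{-1/2}$ for each shock and order $\gamma^{2/3}$ in each period. With a shock every $n$ periods, the best choice is $\gamma$ of order $n^{-6/7}$, and the resulting regret per period has order $n^{-4/7}$. The rule therefore beats every moving window by a factor that grows without bound in $n$.

The improvement depends on a detail of timing. In the original rule, an error enters the tracking signal before that signal is used to weight the error. In a common variant it enters afterward. This change raises the per-period cost from $\gamma^{2/3}$ to $\gamma^{1/2}$. Even under pure noise, the lagged tracking signal settles at a nearly constant magnitude, as though the forecast had a small permanent bias.

## LITERATURE REVIEW

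We first review adaptive smoothing, and then regret bounds under demand shocks.

### Adaptive Exponential Smoothing

Trigg (1964) introduced the smoothed tracking signal as a monitoring device, and Trigg and Leach (1967) fed it back into the forecast. The one-period lag is due to Shone (1967) and is the form taught by Makridakis, Wheelwright, and Hyndman (1998). Gardner and Dannenbring (1980) and Ekern (1981) found little empirical support for adaptive smoothing over fixed smoothing. Gardner (2006) surveys the debate.

Step sizes driven by errors also appear in stochastic approximation (Kesten, 1958; Plakhov & Cruz, 2005; George & Powell, 2006). Lillo, Livieri, and Palmari (2026) give regret bounds for learning the gain of a score-driven filter. These analyses concern other recursions. We know of no earlier sharp error rate for the Trigg–Leach feedback loop, and no earlier result showing that the lag changes the rate.

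### Newsvendor Problems and Regret under Demand Shocks

O'Neil et al. (2016) build on Littlestone and Warmuth (1994) and bound the cost of their algorithm for arbitrary demands in a known range. Lugosi, Markakis, and Neu (2017) study tracking regret with censored demand. An, Li, Moseley, and Ravi (2023) study nonstationary demand with a variation budget.

Linear smoothers are known to handle jumps inefficiently (Donoho & Johnstone, 1998; Baby & Wang, 2019). Our Proposition 1 is an elementary instance of this fact. Methods that maintain many restarted forecasts achieve logarithmic squared-error regret per shock (Hazan & Seshadhri, 2009), which is faster than the rates studied here. Our contribution is to determine the performance of rules already in use. The proofs use the drift method (Meyn & Tweedie, 2009), with potentials constructed for this recursion.

## ALGORITHM DESCRIPTION AND THEORETICAL BOUNDS

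Table 1 lists the main notation. We choose units so that the demand range $[m,M]$ is $[0,1]$. Ordering $q$ when demand is $d$ incurs the absolute regret
$$R_a(q,d)=b(d-q)^+ + h(q-d)^+,$$
where $b,h>0$ are the underage and overage costs. Demand is observed after each period.

**Table 1:** Major notation.

| Symbol | Meaning |
|---|---|
| $d_j,\ \mu_j,\ \varepsilon_j$ | Demand, its mean, and its noise in period $j$ |
| $\sigma^2,\ z$ | Variance and critical fractile of the noise |
| $f_j,\ x_j=d_j-f_j$ | Forecast and forecast error |
| $u_j=f_j-\mu_j$ | Deviation of the forecast from the mean |
| $e_j,\ a_j$ | Smoothed error and smoothed absolute error |
| $\alpha_j,\ \gamma$ | Smoothing constant and tuning parameter |
| $t,\ k,\ n$ | Horizon, number of regimes, and periods between shocks |

We assume throughout that $d_j=\mu_j+\varepsilon_j\in[0,1]$, with deterministic means. The noise terms are independent and identically distributed, with mean zero and variance $\sigma^2$. Their density is bounded, and it is bounded away from zero near their $b/(b+h)$ quantile $z$.

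The benchmark PERFECT orders $\mu_j+z$. Ordering $\mu_j+z+v$ instead loses expected profit
$$g(v)=(b+h)\int_0^v\bigl[\Phi(z+y)-\Phi(z)\bigr]\,dy,$$
where $\Phi$ is the distribution function of the noise. The density assumptions give constants $c,C>0$ such that
$$g(v)\le Cv^2\quad\text{for all }v,\qquad g(v)\ge cv^2\quad\text{for }|v|\le1. \tag{1}$$
The regret of orders $q_1,\dots,q_t$ is $\mathrm{Reg}_t=\sum_{j\le t}\mathbb E\,g(q_j-\mu_j-z)$.

A *regime* is a maximal run of periods with the same mean. In the *$n$-period scenario*, every regime has length $n\ge2$, and successive means differ by at least a fixed $D>0$. The mean-shock experiments of O'Neil et al. (2016) follow this pattern. For this scenario we write $\mathcal R\asymp y$ when
$$cy\le\liminf_{t\to\infty}\mathrm{Reg}_t/t\le\limsup_{t\to\infty}\mathrm{Reg}_t/t\le Cy.$$
Constants may depend on the noise distribution, $b$, $h$, $D$, and the starting value $a_1$ below. They do not depend on $\gamma$, $n$, $k$, $t$, or the means.

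**Algorithm 1.** TL and LAG

*Step 1.* **Initialize.** Choose $\gamma\in(0,1)$, $f_1\in[0,1]$, $a_1\in(0,1]$, and $|e_1|\le a_1$. Set $\alpha_1=|e_1|/a_1$.

*Step 2.* **Order.** In period $j$, order $q_j=f_j+z$ and observe $x_j=d_j-f_j$.

*Step 3.* **Update the tracking signal.** Set
$$e_{j+1}=(1-\gamma)e_j+\gamma x_j,\qquad a_{j+1}=(1-\gamma)a_j+\gamma|x_j|,\qquad \alpha_{j+1}=|e_{j+1}|/a_{j+1}.$$

*Step 4.* **Update the forecast.** Set
$$f_{j+1}=f_j+\alpha_{j+1}x_j\quad(\mathrm{TL}),\qquad\text{or}\qquad f_{j+1}=f_j+\alpha_jx_j\quad(\mathrm{LAG}).$$
Return to Step 2 for the next period.

By induction, $f_j$, $a_j$, and $\alpha_j$ remain in $[0,1]$. TL is the mean estimator in the FRACT–EX benchmarks of O'Neil et al. (2016). Those benchmarks also estimate the safety stock, whereas we hold it at $z$. The order rules coincide when the noise is symmetric and $b=h$.

### Response to Demand Shocks

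Let $S_j=e_j/\gamma$ and $\varphi(s)=s|s|/2$. The forecast moves by about $\gamma|S_j|/a_j$ times the error, and $\varphi'(s)=|s|$. Thus $a_jf_j/\gamma$ and $\varphi(S_j)$ move almost together. Lemma 1 describes their difference exactly. Set $\tau=-1$ for TL, $\tau=+1$ for LAG, and $\lambda=2\gamma-\gamma^2$.

**Lemma 1:** Take any demands in $[0,1]$ and any fixed $\mu\in[0,1]$. Define
$$Z_j=\varphi(S_j)-a_j(f_j-\mu)/\gamma .$$
Then
$$Z_{j+1}-Z_j=r_j-\lambda\varphi(S_j)-(|x_j|-a_j)(f_j-\mu), \tag{2}$$
where $|r_j|\le3/2$. If $|S_j|\ge2$ and $\gamma\le1/2$, then
$$\bigl|r_j-\tau\operatorname{sgn}(S_j)\,x_j^2/2\bigr|\le\alpha_j. \tag{3}$$
Moreover, for both rules,
$$e_j^2\le(1-\gamma)^{2(j-1)}e_1^2+13\gamma. \tag{4}$$

The proof is in Appendix A. Define the start-up time $j_0=1$ if $e_1=0$, and $j_0=1+\lceil\gamma^{-1}\ln(1/\gamma)\rceil$ otherwise. By (4),
$$|e_j|\le4\sqrt\gamma\qquad\text{for }j\ge j_0. \tag{5}$$

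Inequality (5) holds for every demand sequence. The forecast corrects itself before the smoothed error can grow beyond order $\sqrt\gamma$. This is why recovery from a shock takes at least order $\gamma^{-1/2}$ periods.

### TL Regret Bounds

**Theorem 1:** Under the assumptions above, TL satisfies the following for every $\gamma\in(0,1)$.

(a) For any sequence of means with at most $k$ regimes,
$$\mathrm{Reg}_t\le C\bigl(t\gamma^{2/3}+k\gamma^{-1/2}+j_0\bigr).$$

(b) In the $n$-period scenario,
$$\mathcal R\asymp\min\Bigl\{1,\ \gamma^{2/3}+\frac1{n\sqrt\gamma}\Bigr\}.$$

Consequently, the best order of $\mathcal R$ over all $\gamma$ is $n^{-4/7}$, attained at $\gamma=n^{-6/7}$.

The proof is in Appendix C. Part (a) allows arbitrary shock times. For $k<t$, choosing $e_1=0$ and $\gamma=(k/t)^{6/7}$ gives total regret $O(k^{4/7}t^{3/7})$.

The intuition lies in the sign of $\tau$. For TL, the term $r_j$ pulls $Z_j$ toward zero at a constant rate, so an excursion of height $S^2$ lasts about $S^2$ periods. The forecast feedback relaxes in about $1/(\gamma|S|)$ periods. These time scales agree when $|S|$ is of order $\gamma^{-1/3}$. The smoothing constant is then of order $\gamma^{2/3}$, and so is the variance of the forecast.

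### The Effect of a One-Period Lag

**Theorem 2:** Under the same assumptions, LAG satisfies the following for every $\gamma\in(0,1)$.

(a) For any sequence of means with at most $k$ regimes,
$$\mathrm{Reg}_t\le C\bigl(t\gamma^{1/2}+k\gamma^{-1/2}+j_0\bigr).$$

(b) In the $n$-period scenario,
$$\mathcal R\asymp\min\Bigl\{1,\ \gamma^{1/2}+\frac1{n\sqrt\gamma}\Bigr\}.$$

Consequently, the best order of $\mathcal R$ over all $\gamma$ is $n^{-1/2}$, attained at $\gamma=1/n$.

The proof is in Appendix D. Under LAG, the term $r_j$ pushes $Z_j$ away from zero. Growth stops when discounting balances this push, at $\gamma S_j^2\approx\sigma^2/2$. The next theorem makes the contrast precise.

**Theorem 3:** Suppose that the mean is constant and $\gamma$ is sufficiently small. For all sufficiently large $t$,
$$c\gamma^{2/3}\le\frac1t\sum_{j\le t}\mathbb E|e_j|\le C\gamma^{2/3}\qquad\text{under TL},$$
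and
$$\frac1t\sum_{j\le t}\mathbb E\Bigl(\frac{e_j^2}{\gamma}-\frac{\sigma^2}2\Bigr)^2\le C\gamma^{1/4}\qquad\text{under LAG}.$$

If the errors were independent with mean zero, $e_j$ would be approximately normal with standard deviation $\sigma\sqrt{\gamma/2}$. Neither rule behaves this way. Under TL, the smoothed error is of smaller order. Under LAG, it concentrates near the two values $\pm\sigma\sqrt{\gamma/2}$ and is rarely near zero.

## COMPARISON OF APPROACHES AND RESULTS

### Moving Windows and Fixed Smoothing

A *fixed filter* forecasts $f_j=\sum_{i\ge1}w_id_{j-i}$, where $w_1\ge w_2\ge\dots\ge0$ and $\sum_iw_i=1$. Demands before period 1 are replaced by $f_1$, and the order is $f_j+z$. This class contains moving windows and simple exponential smoothing.

**Proposition 1:** In the $n$-period scenario, every fixed filter satisfies $\liminf_t\mathrm{Reg}_t/t\ge cn^{-1/2}$, with $c$ independent of the weights. A window of length $\lceil\sqrt n\rceil$ attains this order.

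### WMNS–DSE

WMNS–DSE places one static expert in each of $K$ equal subintervals of the demand range, with initial weight 1. An expert is active when its weight exceeds $\delta\in(0,1)$ times the average weight. The order is the weighted mean of the active recommendations $p_i$. Each active weight is then multiplied by
$$1-(1-\beta)\,R_a(p_i,d_j)/\max\{b,h\}.$$

The worst-case bound of O'Neil et al. (2016) multiplies the benchmark's cost by a factor greater than one. The following bound uses the randomness of demand and can be compared directly with Theorem 1.

**Proposition 2:** For $\beta\in[1/2,1)$ and any sequence of means with at most $k$ regimes, WMNS–DSE satisfies
$$\mathrm{Reg}_t\le C\Bigl[\frac{k\ln(2K/\delta)}{1-\beta}+t\bigl((1-\beta)^2+\delta+K^{-2}\bigr)\Bigr],$$
with $C$ independent of $\beta$, $\delta$, and $K$.

Both propositions are proved in Appendix E. Taking $K=n$, $\delta=1/n$, and $1-\beta=\min\{1/2,(\ln n/n)^{1/3}\}$ gives the last row of Table 2.

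**Table 2:** Long-run regret per period in the $n$-period scenario, with parameters tuned to $n$.

| Approach | Regret | Bounds proved |
|---|---|---|
| Best fixed filter | $n^{-1/2}$ | Upper and lower |
| LAG | $n^{-1/2}$ | Upper and lower |
| TL | $n^{-4/7}$ | Upper and lower |
| WMNS–DSE | $O((\ln n/n)^{2/3})$ | Upper only |

### The Choice of $\gamma$ and the Safety Stock

Theorem 1 shows that TL has regret $o(n^{-1/2})$ exactly when $n^{-1}\ll\gamma\ll n^{-3/4}$. The default experiment of O'Neil et al. (2016) has $n=80$, for which $n^{-6/7}\approx.023$. Their numerically selected value is $.02$. Since our bounds leave the constants unspecified, this agreement is only suggestive.

The gain over a window grows slowly, as $n^{1/14}$, which is about $1.4$ at $n=80$. The asymptotic ranking is therefore compatible with their finding that a window slightly outperforms TL in that experiment.

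The long-run upper bounds for TL and LAG remain valid when only the shape of the noise is known. Let $\nu=\mathbb E|\varepsilon_1|$ and order $f_j+(z/\nu)a_j$. The ratio $z/\nu$ does not depend on the scale of the noise. Given the past, the mean of $|x_j|$ differs from $\nu$ by at most $|u_j|$. Splitting $a_j-\nu$ into its initial value, its martingale part, and this smoothed bias gives
$$\sum_{j\le t}\mathbb E(a_j-\nu)^2\le3\Bigl(\gamma^{-1}+t\gamma+\sum_{j\le t}\mathbb Eu_j^2\Bigr).$$
By (1), the additional regret does not increase the order of either long-run upper bound.

## CONCLUDING REMARKS

For mean shocks with bounded, regular noise, we have determined the order of the Trigg–Leach rule's regret for every value of its parameter. Properly tuned, the original rule improves on every moving window by a polynomial factor in the time between shocks. The lagged rule does not. Empirical comparisons should therefore report which version they use, and should tune $\gamma$ to the frequency of shocks.

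Several questions remain. We have not determined the leading constants or a matching lower bound for WMNS–DSE. Our results also do not cover unbounded noise, shocks to the variance, or the weighted standard deviation used in FRACT–EX.

## APPENDIX A: PROOF OF LEMMA 1

We omit the subscript $j$, mark period $j+1$ by a prime, and write $\Delta Y=Y'-Y$ for any process $Y$. Define
$$\rho(s,x)=\varphi(s+x)-\varphi(s)-|s|x=x^2\int_0^1(1-y)\operatorname{sgn}(s+yx)\,dy .$$
Then $|\rho(s,x)|\le x^2/2$. We have $S'=(1-\gamma)S+x$ and $\varphi((1-\gamma)S)=(1-\lambda)\varphi(S)$. Also,
$$a'(f'-\mu)-a(f-\mu)=a'\Delta f+\gamma(|x|-a)(f-\mu).$$

For TL, $a'\Delta f=\gamma|S'|x$. Expanding $\varphi$ at $S'$ gives
$$\varphi(S')=(1-\lambda)\varphi(S)+|S'|x-\rho(S',-x).$$
Thus (2) holds with $r=-\rho(S',-x)$.

For LAG, $a'\Delta f=\gamma[(1-\gamma)|S|x+\alpha x|x|]$. Expanding $\varphi$ at $(1-\gamma)S$ gives
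$$\varphi(S')=(1-\lambda)\varphi(S)+(1-\gamma)|S|x+\rho((1-\gamma)S,x).$$
Thus (2) holds with $r=\rho((1-\gamma)S,x)-\alpha x|x|$.

Since $|x|\le1$, both cases give $|r|\le3/2$. If $|S|\ge2$ and $\gamma\le1/2$, the interior of the segment from $(1-\gamma)S$ to $S'$ has the sign of $S$. Both values of $\rho$ then equal $\operatorname{sgn}(S)x^2/2$, proving (3).

Finally, substitute $\varphi(S)=Z+a(f-\mu)/\gamma$ into (2). Since $\gamma\le\lambda\le2\gamma$,
$$|Z'|\le(1-\gamma)^2|Z|+9/2.$$
Iterating gives $|Z_j|\le(1-\gamma)^{2(j-1)}|Z_1|+9/(2\gamma)$. Using $|Z-\varphi(S)|\le1/\gamma$ at times $1$ and $j$ proves (4). ∎

## APPENDIX B: DRIFT ESTIMATES AND THE COST OF A SHOCK

Unless stated otherwise, Appendices B–D assume $\gamma\le\gamma_0$. Here $\gamma_0\le1/2$ is a constant that we decrease finitely many times. Let $\mathbb E_j$ denote expectation given the demands before period $j$. Every $O(\cdot)$ is a deterministic bound with a constant as described in the main text.

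**The denominator.** Put $a_*=\min\{a_1,\sigma^2\}/2$ and $I_j=\mathbf 1\{a_j<a_*\}$. We have
$$a_j=(1-\gamma)^{j-1}a_1+\gamma\sum_{i<j}(1-\gamma)^{j-1-i}|x_i|,\qquad \mathbb E_i|x_i|\ge\mathbb E_ix_i^2\ge\sigma^2.$$
Replacing each $|x_i|$ by its conditional mean gives a quantity at least $2a_*$. The difference is a sum of orthogonal terms, with variance at most $\gamma^2/\lambda\le\gamma$. Chebyshev's inequality and (5) give, for $j\ge j_0$,
$$\mathbb EI_j\le C\gamma,\qquad \alpha_j\le C\sqrt\gamma+I_j,\qquad a_ju_j^2\ge a_*u_j^2-I_j. \tag{6}$$

**Stretches.** A *stretch* is a set $J$ of $\ell$ consecutive periods, none before $j_0$, with a common mean $\mu$. We use this $\mu$ to define $u=f-\mu$ and $Z$ on $J$ and in the period immediately after it. Write
$$\langle Y\rangle=\frac1\ell\sum_{j\in J}\mathbb EY_j,\qquad X=\langle u^2\rangle,\qquad\theta=\frac1{\ell\sqrt\gamma}.$$
By (1), the regret on $J$ lies between $c\ell X$ and $C\ell X$. By (2) and (5),
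$$|S|\le4\gamma^{-1/2},\qquad|Z|\le9/\gamma,\qquad|\Delta S|\le2,\qquad|\Delta Z|\le19.$$

Define three potentials:
$$P=\gamma\Bigl(ZS-\frac{|S|^3}6\Bigr)=\frac{\gamma|S|^3}3-auS,\qquad Q=\frac\gamma3(2|Z|)^{3/2},\qquad H=\sqrt{1+\gamma^{2/3}S^2}.$$
Each is $O(\gamma^{-1/2})$. By telescoping, $\langle\Delta P\rangle$, $\langle\Delta Q\rangle$, and $\langle\Delta H\rangle$ are all $O(\theta)$.

**Lemma 2:** On a stretch,
$$\mathbb E_j\Delta P=au^2+\tfrac{\tau-1}2\sigma^2|e|-|e|^3/\gamma+O(\sqrt\gamma\,|u|+\gamma+I), \tag{7}$$
$$\mathbb E_j\Delta Q=\tfrac\tau2\sigma^2|e|-|e|^3/\gamma+O(\sqrt{\gamma|u|}+\gamma+I), \tag{8}$$
$$\mathbb E_j\Delta H=\tfrac12\sigma^2\gamma^{2/3}H^{-3}+O(\gamma^{1/3}|u|+\gamma^{5/6}). \tag{9}$$
In addition, $|\Delta P|+|\Delta Q|+|\Delta H|\le C(|u|+\gamma^{1/3})$.

*Proof.* Since $x=\varepsilon-u$ and $\Delta S=x-e$,
$$\mathbb E_jx^2=\sigma^2+u^2,\qquad\mathbb E_j\Delta S=-u-e,\qquad\mathbb E_j(\Delta S)^2=\sigma^2+(u+e)^2.$$
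Multiply (2) by $\gamma S$ and apply (3). When $|S|<2$, the term involving $r$ is simply $O(\gamma)$. Using (5) and (6), we obtain
$$\gamma\,\mathbb E_j[S\Delta Z]=\tfrac\tau2\sigma^2|e|-|e|^3/\gamma+O(\sqrt\gamma\,|u|+\gamma+I). \tag{10}$$

The function $|s|^3/6$ has first derivative $\varphi(s)$ and Lipschitz second derivative $|s|$. Therefore
$$\Delta P=-au\,\Delta S+\gamma S\Delta Z-\tfrac12|e|(\Delta S)^2+O(\gamma).$$
Taking expectations and using (10) proves (7).

The derivative of $(2|y|)^{3/2}/3$ is $\varphi^{-1}(y)$. Since $|\varphi(s)-\varphi(\tilde s)|\ge(s-\tilde s)^2/4$, we have $|\varphi^{-1}(y)-\varphi^{-1}(\tilde y)|\le2|y-\tilde y|^{1/2}$. Every point between $Z$ and $Z'$ is within $|u|/\gamma+19$ of $\varphi(S)$. The mean value theorem gives
$$\Delta Q=\gamma S\Delta Z+O(\sqrt{\gamma|u|}+\gamma).$$
Together with (10), this proves (8).

The function $\sqrt{1+y^2}$ has bounded first and third derivatives, and second derivative $(1+y^2)^{-3/2}$. Expanding it at $y=\gamma^{1/3}S$ proves (9). The bound on the increments follows from the two expansions above and $|\Delta H|\le2\gamma^{1/3}$. ∎

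Considering $|y|\le1$ and $|y|>1$ separately shows that $|y|+(1+y^2)^{-3/2}\ge(1+|y|)/3$. Hence
$$|e|+\gamma^{2/3}H^{-3}\ge\tfrac13\bigl(|e|+\gamma^{2/3}\bigr). \tag{11}$$

**Lemma 3:** Consider any forecasts in the $n$-period scenario. Suppose that, for some integer $1\le L\le n$, we have $\mathbb E|f_{j+L}-f_j|\le D/2$ for all large $j$. Then
$$\liminf_{t\to\infty}\frac1t\sum_{j\le t}\mathbb Eu_j^2\ge\frac{D^2L}{16n}.$$

*Proof.* Pair each of the last $L$ periods $j$ of a regime with period $j+L$. Their means differ by at least $D$. For large $j$, we thus have $\mathbb E|u_j|+\mathbb E|u_{j+L}|\ge D/2$, and so $\mathbb Eu_j^2+\mathbb Eu_{j+L}^2\ge D^2/8$. Each period belongs to at most two pairs. ∎

For TL and LAG, (6) gives $\mathbb E|f_{j+1}-f_j|\le C_1\sqrt\gamma$ for $j\ge j_0$. Take $L=\min\{n,\lfloor D/(2C_1\sqrt\gamma)\rfloor\}$, which is at least 1 for small $\gamma_0$. Lemma 3 yields
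$$\liminf_{t\to\infty}\mathrm{Reg}_t/t\ge c\min\{1,\,1/(n\sqrt\gamma)\}. \tag{12}$$

**The case $\gamma>\gamma_0$.** The upper bounds in Theorems 1 and 2 follow from $\mathrm{Reg}_t\le Ct$. For the lower bounds, let $\bar p$ bound the noise density and put $y=1/(8\bar p)$. The densities of $x_j$ and of $e_j$, for $j\ge2$, are at most $\bar p$ and $\bar p/\gamma$, respectively. Since $a_j\le1$, the step $|f_{j+1}-f_j|$ is at least $|e_{j+1}x_j|$ for TL and at least $|e_jx_j|$ for LAG. By a union bound, it is at least $\gamma_0y^2$ with probability at least $1/2$.

Thus $\mathbb Eu_j^2+\mathbb Eu_{j+1}^2\ge c$ whenever $j\ge2$ and $\mu_j=\mu_{j+1}$. Since $n\ge2$, at least half of all consecutive pairs have equal means. Hence $\mathcal R\asymp1$, as both theorems assert for these $\gamma$.

## APPENDIX C: PROOF OF THEOREM 1 AND THE TL PART OF THEOREM 3

Here $\tau=-1$. Fix a stretch. Averaging (8) and applying Jensen's inequality gives
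$$\bigl\langle\sigma^2|e|/2+|e|^3/\gamma\bigr\rangle\le C\bigl(\gamma^{1/2}X^{1/4}+\gamma+\theta\bigr). \tag{13}$$
Averaging (7) and using (6) gives
$$a_*X\le\bigl\langle\sigma^2|e|+|e|^3/\gamma\bigr\rangle+C\bigl(\gamma^{1/2}X^{1/2}+\gamma+\theta\bigr). \tag{14}$$
Since $X\le1$, these imply $X\le C(\gamma^{1/2}X^{1/4}+\gamma+\theta)$. Young's inequality, with exponents $4$ and $4/3$, now yields
$$X\le C(\gamma^{2/3}+\theta). \tag{15}$$
Multiplying by $\ell$ and summing over the at most $k$ maximal stretches proves (a). It also proves the upper bound in (b), because all but finitely many regimes are stretches of length $n$.

For the lower bound, average (9) and combine it with (11) and (13):
$$\gamma^{2/3}/3\le C\bigl(\gamma^{1/2}X^{1/4}+\gamma^{1/3}X^{1/2}+\gamma^{5/6}+\theta\bigr).$$
By Young's inequality, the first two terms on the right contribute at most $\gamma^{2/3}/12+C'X$. For small $\gamma_0$, the third contributes at most $\gamma^{2/3}/12$. Therefore
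$$X+\theta\ge c\gamma^{2/3}. \tag{16}$$
Take $\ell=n$. If $\theta\le c\gamma^{2/3}/2$, then (16) gives the lower bound in (b). Otherwise, (12) gives it.

For Theorem 3, use the stretch $\{j_0,\dots,t\}$, for which $\theta\to0$ as $t\to\infty$. The upper bound on $\langle|e|\rangle$ follows from (13) and (15). By (5), $|e|^3/\gamma\le16|e|$. Thus (14) implies $\langle|e|\rangle\ge cX-C(\gamma+\theta)$, and (16) supplies the lower bound. ∎

## APPENDIX D: PROOF OF THEOREM 2 AND THE LAG PART OF THEOREM 3

Here $\tau=+1$. Fix a stretch. Since $|e|^3/\gamma\le64\sqrt\gamma$, averaging (7) gives
$$X\le C(\sqrt\gamma+\theta). \tag{17}$$
As in Appendix C, this proves both upper bounds in Theorem 2.

For the lower bound, we first show that the signal seldom stays near zero. We then locate its magnitude and convert this into regret.

**Step 1: A potential that increases when the signal is small.** Let
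$$F=P+\kappa(Q+H),\qquad W=u^2+|e|+\gamma^{2/3},$$
where $0<\kappa\le1$. Lemma 2, (6), and (11) give
$$\begin{aligned}
\mathbb E_j\Delta F\ge{}&a_*u^2+\frac{\kappa\sigma^2}6\bigl(|e|+\gamma^{2/3}\bigr)-\frac{2|e|^3}\gamma\\
&-C\kappa\bigl(\sqrt{\gamma|u|}+\gamma^{1/3}|u|\bigr)-C\bigl(\sqrt\gamma\,|u|+\gamma^{5/6}\bigr)-CI.
\end{aligned}$$
By Young's inequality, the error terms other than $CI$ total at most
$$a_*u^2/2+C'\bigl(\kappa^{4/3}\gamma^{2/3}+\gamma^{5/6}\bigr).$$
Choose the constant $\kappa$ small, and then choose $\gamma_0$ small. For some $c_1>0$, we obtain
$$\mathbb E_j\Delta F\ge3c_1W-2|e|^3/\gamma-CI.$$
Lemma 2 also shows that $|\Delta F|\le C$ and $(\Delta F)^2\le CW$.

Let $\chi(y)=\operatorname{arsinh}(y/B)$, where $B\ge1$. Its derivative is $\psi(y)=(B^2+y^2)^{-1/2}$, and $|d\psi/dy|\le\psi/B$. For a sufficiently large constant $B$, we have $\psi\le2\psi(F)$ between $F$ and $F'$. Taylor's theorem then gives
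$$\Delta\chi(F)\ge\psi(F)\bigl[\Delta F-(\Delta F)^2/B\bigr].$$
Increasing $B$ if necessary,
$$\mathbb E_j\Delta\chi(F)\ge\psi(F)\bigl(2c_1W-2|e|^3/\gamma\bigr)-CI. \tag{18}$$

We claim that
$$\psi(F)\bigl(c_1W-2|e|^3/\gamma\bigr)\ge-C\gamma.$$
Only the case of a negative bracket needs proof. In that case $e^2/\gamma>c_1/2$ and $c_1u^2<128\sqrt\gamma$. For small $\gamma_0$, it follows that
$$F\ge P\ge|S|\Bigl(\frac{e^2}{3\gamma}-|u|\Bigr)\ge c\gamma^{-1/2}.$$
Thus $\psi(F)\le C\sqrt\gamma$. The bracket is at least $-128\sqrt\gamma$, which proves the claim.

Now average (18). Since $|\chi(F)|\le C\ln(1/\gamma)$,
$$\langle\psi(F)W\rangle\le C\bigl(\gamma+\ell^{-1}\ln(1/\gamma)\bigr). \tag{19}$$

**Step 2: The signal is seldom small.** Consider the event
$$\mathcal N=\{\gamma S^2/2\le|u|+2\gamma\}.$$
On $\mathcal N$, both $S^2$ and $|Z|$ are $O(1+|u|/\gamma)$. Using $H\le2+\gamma|S|^3$, we find
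$$|F|\le C\bigl(1+\gamma^{-1/2}|u|^{3/2}\bigr)\le C\bigl(1+\gamma^{-2/3}u^2\bigr)\le C\gamma^{-2/3}W.$$
Hence $\psi(F)W\ge c\gamma^{2/3}$ on $\mathcal N$. By (19),
$$\langle\mathbf 1_{\mathcal N}\rangle\le C\bigl(\gamma^{1/3}+1/(\ell\gamma)\bigr). \tag{20}$$

**Step 3: The magnitude of the signal concentrates.** Put
$$Y=\gamma Z=\gamma\varphi(S)-au,\qquad U=(|Y|-\sigma^2/4)^2.$$
Then $|Y|\le9$ and $|\Delta Y|\le19\gamma$. Outside $\mathcal N$, we have $|S|>2$ and $\operatorname{sgn}Y=\operatorname{sgn}S$. There, (2), (3), and (6) give
$$\mathbb E_j\Delta Y=-2\gamma\bigl(Y-\tfrac{\sigma^2}4\operatorname{sgn}Y\bigr)+\gamma\,O(|u|+\sqrt\gamma+I).$$
Convexity of the absolute value implies
$$\Delta U\le2\bigl(Y-\tfrac{\sigma^2}4\operatorname{sgn}Y\bigr)\Delta Y+(\Delta Y)^2.$$
On $\mathcal N$, we use only that $U=O(1)$ and $\Delta U=O(\gamma)$. In both cases,
$$\mathbb E_j\Delta U\le-4\gamma U+C\gamma\bigl(|u|+\sqrt\gamma+I+\mathbf 1_{\mathcal N}\bigr).$$

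By (17), $\langle|u|\rangle\le X^{1/2}\le C(\gamma^{1/4}+1/(\ell\gamma))$. Averaging the last display and using (20) bounds $\langle U\rangle$ by the same order. Since $|Y|$ differs from $e^2/(2\gamma)$ by at most $|u|$,
$$\Bigl\langle\bigl(e^2/\gamma-\sigma^2/2\bigr)^2\Bigr\rangle\le C\bigl(\gamma^{1/4}+1/(\ell\gamma)\bigr). \tag{21}$$
Letting $\ell\to\infty$ proves the LAG part of Theorem 3.

**Step 4: The lower bound on regret.** By (21), there is a constant $C_2$ such that $\langle e^2/\gamma\rangle\ge\sigma^2/4$ whenever $\ell\gamma\ge C_2$ and $\gamma_0$ is small. Jensen's inequality then gives $\langle|e|^3/\gamma\rangle\ge\sigma^3\sqrt\gamma/8$. Averaging (7),
$$X\ge\langle au^2\rangle\ge\sigma^3\sqrt\gamma/8-C\bigl(\gamma^{1/2}X^{1/2}+\gamma+\theta\bigr).$$
For small $\gamma_0$, this implies $X+\theta\ge c\sqrt\gamma$. If instead $\ell\gamma<C_2$, the same conclusion follows from $\theta>\sqrt\gamma/C_2$. Taking $\ell=n$ and combining with (12), as in Appendix C, proves (b). ∎

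## APPENDIX E: PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1.** Let $v=\sum_iw_i^2$. The variance of $f_j$ tends to $\sigma^2v$, so the long-run regret is at least $cv$. This suffices if $v>D^2/4$.

Otherwise, write
$$f_{j+L}-f_j=\sum_{i\le L}w_id_{j+L-i}-\sum_{i\ge1}(w_i-w_{i+L})d_{j-i}.$$
Both sums lie in $[0,\sum_{i\le L}w_i]$, so $|f_{j+L}-f_j|\le\sqrt{Lv}$. Lemma 3, with $L=\min\{n,\lfloor D^2/(4v)\rfloor\}$, gives the further lower bound $c\min\{1,1/(nv)\}$. The larger of the two bounds is at least $cn^{-1/2}$.

A window of length $N$ has variance at most $\sigma^2/N$ and is biased in at most $N$ periods per regime. Its long-run regret is at most $C(1/N+N/n)$. Take $N=\lceil\sqrt n\rceil$. ∎

**Proposition 2.** We combine the weight argument of Littlestone and Warmuth (1994) and O'Neil et al. (2016) with the curvature in (1). This use of curvature is standard in stochastic online learning (Koolen, Grünwald, & van Erven, 2016).

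Put $\eta=1-\beta\le1/2$. Every expert always holds at least the fraction $\beta\delta/K$ of the total weight. Indeed, the total never increases, inactive weights do not change, and an active weight starts above the fraction $\delta/K$ and is multiplied by at least $\beta$.

Fix a regime, its optimal order $q^*=\mu+z$, and an expert $*$ within $1/K$ of $q^*$. In a given period, let $\pi_i$ be the normalized active weights, and let $\omega\ge1-\delta$ be the active share of the total weight. Define
$$L_i=\frac{R_a(p_i,d_j)}{\max\{b,h\}},\qquad\bar L=\sum_i\pi_iL_i,\qquad V=\sum_i\pi_i(p_i-q^*)^2.$$
The total weight is multiplied by $1-\eta\omega\bar L$. The weight of expert $*$ is multiplied by at least $1-\eta L_*$. Over the regime, therefore,
$$\prod_j\frac{1-\eta\omega\bar L}{1-\eta L_*}\ge\frac{\beta\delta}K.$$
Using $\ln y\le y-1$,
$$\sum_j\frac{\omega\bar L-L_*}{1-\eta L_*}\le\frac{\ln(2K/\delta)}\eta. \tag{22}$$

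Each summand is at least $\bar L-L_*-2\eta|\bar L-L_*|-2\delta$. The normalized loss is 1-Lipschitz in the order, so $|\bar L-L_*|\le\sqrt V+1/K$. By (1), $\mathbb E_j(\bar L-L_*)\ge cV-CK^{-2}$. Young's inequality shows that each summand has conditional mean at least
$$cV/2-C(\eta^2+\delta+K^{-2}).$$
By (1) and Jensen's inequality, the conditional regret in the period is at most $CV$. Taking expectations in (22) and summing over regimes completes the proof. ∎
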